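\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dw}{d_{\mathfrak w}}

\title{A short proof of the mean-field approximation\\ for games among teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon games among teams of homogeneous agents with finite state and action spaces. The agents interact through the empirical distributions of their states, which everyone observes. Subramanian, Kumar and Mahajan (2023) showed that a Markov perfect equilibrium of the infinite population game, provided its value functions are Lipschitz, is an $\mathcal O(1/\sqrt N)$-approximate Markov perfect equilibrium of the finite population game, where $N$ is the size of the smallest team. We give a short, self-contained proof of this theorem. It sums the one-step equilibrium inequality along the trajectory of the finite system and bounds the remainder by a variance. The constant is explicit, and the same bound holds when the deviating team is centrally controlled. An example shows that the rate cannot be improved under these assumptions.
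\end{abstract}

\section{Introduction}

In a team, all agents share one objective. In a game, each has its own. A game among teams combines the two: agents cooperate within fixed groups, and the groups compete. The appropriate solution concept is the Team-Nash equilibrium \citep{tang}, at which no group gains from a joint change of strategy. Such equilibria are hard to compute for large groups, so it is natural to solve a limiting game with infinitely many agents per team and to use its solution in the finite game.

\citet{skm} justify this procedure for finite-horizon general-sum games with finite state and action spaces, in which the mean fields of all teams are observed. Their main approximation result (Theorem~4 there) starts from a Markov perfect equilibrium (MPE) of the limiting game whose value functions are Lipschitz. It states that no team can gain more than $\mathcal O(1/\sqrt N)$ by deviating from this equilibrium in the finite game, where $N$ is the smallest team size.

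Their proof first builds a Markov game among virtual players from the multinomial dynamics of the state counts, and writes dynamic programs for this game and for its limit. It then compares the two using three outside results: a lemma on Wasserstein distances between product measures, a convergence rate for empirical measures \citep{sommerfeld}, and the approximate information state theorem \citep[Theorem~9]{ais}.

Our purpose is to show that none of this machinery is needed. Specifically:
\begin{itemize}
\item We prove the theorem, under the same Lipschitz hypothesis, from one variance computation (Lemma~\ref{lem}) and one telescoping sum (Appendix~\ref{app:thm}). The proof covers every subgame and every history-dependent deviation. It uses no value function, best response or transition kernel of the finite game among virtual players.
\item Under that hypothesis, we show that the same bound holds when the deviating team sees all individual states and assigns different, correlated actions to its agents (Corollary~\ref{cor}).
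\item We give a two-step example in which the rate $1/\sqrt N$ is attained. It also settles how an ambiguous index in the original bound must be read (Example~\ref{ex}).
\end{itemize}

Sect.~\ref{sec:lit} discusses earlier work and the origin of the ideas we use. Sect.~\ref{sec:model} sets up the model, Sect.~\ref{sec:mf} contains the results, and Sect.~\ref{sec:conc} concludes. The theorem and its corollary are proved in the appendices.

\section{Literature Overview}\label{sec:lit}

The model and the theorem are those of \citet{skm}. The information structure goes back to \citet{arabneydi}, and the language of prescriptions to \citet{nayyar}. We summarize the closest approximation results below.

\citet{guan} obtain the rate $\mathcal O(1/\sqrt N)$ for zero-sum games between two teams with Lipschitz dynamics and rewards, by an analysis of reachable sets. They derive the Lipschitz continuity of the value instead of assuming it, and they allow the opposing agents to use non-identical strategies. Corollary~\ref{cor} borrows their idea of imitating such strategies by a common prescription. In contrast to their setting, ours is general-sum with any number of teams.

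\citet{shao} treat discounted general-sum games among coalitions. They propagate the distance between the finite and infinite population trajectories, which requires Lipschitz rewards, transitions and policies, and a sufficiently small discount factor. We never compare two trajectories, and our strategies may be discontinuous.

\citet{robust} show that an MPE of an approximate model is an approximate MPE of the true one, for finite discounted Markov games. Their proof goes through approximation bounds for Markov decision processes. \citet{bozkurt} develop bounds of that kind further and apply them to certainty equivalent control. These results, like that of \citet{ais}, compare the solutions of two dynamic programs, a step that we avoid.

The tools we use are standard. Summing the Bellman residuals of one value function along the trajectory of another policy or model is the device behind the performance difference lemma \citep{kakade} and the simulation lemma \citep{kearns}. For a single controller, \citet{gast} combine Bellman's principle with Lipschitz and one-step fluctuation estimates to get the rate $\mathcal O(1/\sqrt N)$ for restless bandits. The variance bound is a textbook one. Our contribution is the observation that these tools, applied directly to the agents, prove the whole equilibrium theorem.

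\section{Model and problem formulation}\label{sec:model}

\subsection{Model of mean-field games among teams}

\subsubsection{State and action spaces}
The horizon is $T$ and the teams are indexed by $\mathcal K=\{1,\dots,K\}$. Team $k$ is a set $\mathcal N^{(k)}$ of $N^{(k)}$ agents. At time $t$, its agent $i$ has a state $S^i_t$ in a finite set $\mathcal S^{(k)}$ and takes an action $A^i_t$ in a finite set $\mathcal A^{(k)}$. We write $\Delta(\cdot)$ for the set of probability vectors on a finite set, and define the mean fields
\[
Z^{(k)}_t=\frac1{N^{(k)}}\sum_{i\in\mathcal N^{(k)}}\delta_{S^i_t},
\qquad
Z_t=(Z^{(k)}_t)_{k\in\mathcal K}\in\bar{\mathcal Z}:=\prod_{k\in\mathcal K}\Delta(\mathcal S^{(k)}).
\]

\subsubsection{System dynamics}
The initial states have a given distribution. Given all states and actions up to time $t$, the next states are independent across agents, and
\[
S^i_{t+1}\sim P^{(k)}(\,\cdot\mid S^i_t,A^i_t,Z_t),\qquad i\in\mathcal N^{(k)}.
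\]

\subsubsection{Cost function}
At time $t$, team $k$ pays
\[
C^{(k)}_t=\frac1{N^{(k)}}\sum_{i\in\mathcal N^{(k)}}c^{(k)}_t(S^i_t,A^i_t,Z_t).
\]
The functions $P^{(k)}$ and $c^{(k)}_t$ are defined for all mean fields in $\bar{\mathcal Z}$ and do not depend on the team sizes.

\subsubsection{Information structure and control laws}
Agent $i$ observes $S^i_t$ and $Z_{1:t}$. A strategy $\pi^{(k)}$ of team $k$ is a sequence of control laws shared by its agents. Each agent draws $A^i_t\sim\pi^{(k)}_t(S^i_t,Z_{1:t})$, independently of all others. A \emph{prescription} for team $k$ is a map $\gamma^{(k)}\colon\mathcal S^{(k)}\to\Delta(\mathcal A^{(k)})$, written $\gamma^{(k)}(a\mid s)$. The prescriptions in force at time $t$ are
\[
\Gamma^{(k)}_t=\pi^{(k)}_t(\,\cdot\,,Z_{1:t}),\qquad \Gamma_t=(\Gamma^{(k)}_t)_{k\in\mathcal K}.
\]
The strategy is \emph{Markov} if $\Gamma^{(k)}_t$ depends on $Z_{1:t}$ only through $Z_t$.

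A subgame is specified by a time $\tau$ and a history $h$, which lists the earlier mean fields and the states of all agents at time $\tau$. Let $\E^\pi_{\tau,h}$ denote expectation when the system is started there and run under the profile $\pi$, and put
\[
J^{(k)}_\tau(\pi;h)=\E^\pi_{\tau,h}\Bigl[\sum_{t=\tau}^T C^{(k)}_t\Bigr].
\]
For $\varepsilon=(\varepsilon^{(k)})_{k\in\mathcal K}$, a Markov profile $\bar\pi$ is an \emph{$\varepsilon$-MPE} if
\begin{equation}\label{eq:def}
J^{(k)}_\tau(\bar\pi;h)\le J^{(k)}_\tau(\pi^{(k)},\bar\pi^{(-k)};h)+\varepsilon^{(k)}
\end{equation}
for all $k$, $\tau$, $h$ and all strategies $\pi^{(k)}$, Markov or not. Taking $\tau=1$ and averaging over the initial states shows that $\bar\pi$ is then an $\varepsilon$-Team-Nash equilibrium.

\subsection{Relationship with the game among virtual players}

\citet{skm} also describe this game through virtual players, one per team, who observe $Z_{1:t}$ and choose $\Gamma^{(k)}_t$. The strategies are the same objects as above, and so are the costs. Indeed, given the past, the mean of $C^{(k)}_t$ and the law of $Z_{t+1}$ depend only on $(Z_t,\Gamma_t)$, because relabeling the agents of a team changes neither. This mean and this law are, by definition, the per-step cost and the dynamics of the virtual game. Hence \eqref{eq:def} is also the $\varepsilon$-MPE condition for the virtual players. Our proofs do not use this description.

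\section{Mean-field approximation}\label{sec:mf}

\subsection{Road map of the solution approach}

The infinite population dynamics is the conditional mean of one step of the finite system. We therefore apply the equilibrium inequality of the limiting game at the \emph{realized} mean field $Z_t$, at every step. The inequalities add up to the total cost. What is left over is the change in the value function between each $Z_{t+1}$ and its conditional mean, and this is small by independence. The other teams react to $Z_t$ exactly as the inequality presumes, so no continuity of their strategies is needed.

\subsection{Metrics on the mean fields}

Give $\mathcal S^{(k)}$ a metric with diameter $D^{(k)}$. Let $\dw^{(k)}$ be the corresponding Wasserstein metric on $\Delta(\mathcal S^{(k)})$, that is, the least expected distance over all couplings. Define
\begin{equation}\label{eq:kappa}
d_{\mathcal W}(z,\hat z)=\sum_{k\in\mathcal K}\dw^{(k)}(z^{(k)},\hat z^{(k)}),
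\qquad
\kappa^{(k)}=\tfrac12D^{(k)}\sqrt{|\mathcal S^{(k)}|-1}.
\end{equation}

\subsection{Infinite population mean-field approximation}

The infinite population game is a deterministic game on $\bar{\mathcal Z}$. In state $z$, each player $k$ chooses a prescription $\gamma^{(k)}$ and pays $\bar\ell^{(k)}_t(z,\gamma^{(k)})$. The state then moves to $\bar q(z,\gamma)=(\bar q^{(k)}(z,\gamma^{(k)}))_{k\in\mathcal K}$. Here
\begin{align*}
\bar\ell^{(k)}_t(z,\gamma^{(k)})&=\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,c^{(k)}_t(s,a,z),\\
\bar q^{(k)}(z,\gamma^{(k)})&=\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,P^{(k)}(\,\cdot\mid s,a,z).
\end{align*}

A Markov profile $\bar\psi$ assigns a prescription $\bar\psi^{(k)}_t(z)$ to each $k$, $t$ and $z$. Let $\bar V^{(k)}_t(z)$ be the total cost of player $k$ from time $t$ and state $z$ under $\bar\psi$, with $\bar V^{(k)}_{T+1}=0$. The profile is an MPE if no player can lower this cost, from any $(t,z)$, by changing its own strategy. One possible change is to use $\gamma^{(k)}$ at time $t$ and then return to $\bar\psi^{(k)}$. So an MPE satisfies
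\begin{equation}\label{eq:step}
\bar V^{(k)}_t(z)\le\bar\ell^{(k)}_t(z,\gamma^{(k)})+\bar V^{(k)}_{t+1}\bigl(\bar q(z,\gamma)\bigr)
\quad\text{whenever }\gamma^{(-k)}=\bar\psi^{(-k)}_t(z),
\end{equation}
with equality if also $\gamma^{(k)}=\bar\psi^{(k)}_t(z)$.

Let $\mathcal F_t$ denote the history of the finite system, consisting of all states up to time $t$ and all actions before time $t$.

\begin{lemma}\label{lem}
In any subgame, under any strategy profile, and for every team $k$:
\begin{enumerate}
\item $\E\bigl[C^{(k)}_t\bigm|\mathcal F_t\bigr]=\bar\ell^{(k)}_t(Z_t,\Gamma^{(k)}_t)$.
\item $\E\bigl[\dw^{(k)}\bigl(Z^{(k)}_{t+1},\,\bar q^{(k)}(Z_t,\Gamma^{(k)}_t)\bigr)\bigm|\mathcal F_t\bigr]\le\kappa^{(k)}/\sqrt{N^{(k)}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\mathcal F_t$ throughout, so that $Z_t$ and $\Gamma_t$ are fixed and the next states are independent. The expected fraction of team $k$ that is in state $s$ and takes action $a$ equals $Z^{(k)}_t(s)\,\Gamma^{(k)}_t(a\mid s)$. By linearity, this gives the first part and shows that $Y=\bar q^{(k)}(Z_t,\Gamma^{(k)}_t)$ is the mean of $Z=Z^{(k)}_{t+1}$.

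Write $n=N^{(k)}$ and $m=|\mathcal S^{(k)}|$, and let $p^i$ be the law of $S^i_{t+1}$. Variances of independent vectors add, and $\|p^i\|_2^2\ge1/m$, so
\[
\E\|Z-Y\|_2^2=\frac1{n^2}\sum_{i\in\mathcal N^{(k)}}\bigl(1-\|p^i\|_2^2\bigr)\le\frac{m-1}{mn}.
\]
To transport $Z$ to $Y$, leave their common mass in place and move the remaining mass $\frac12\|Z-Y\|_1$ a distance at most $D^{(k)}$. Thus
\[
\dw^{(k)}(Z,Y)\le\tfrac12D^{(k)}\|Z-Y\|_1\le\tfrac12D^{(k)}\sqrt m\,\|Z-Y\|_2 .
\]
The second part follows by taking expectations and applying Jensen's inequality.
\end{proof}

\subsection{\texorpdfstring{$\varepsilon$}{Epsilon}-Team-Nash equilibrium}

A Markov profile $\bar\psi$ of the infinite population game is played in the finite game through the strategies
\[
\bar\pi^{(k)}_t(s,z_{1:t})=\bar\psi^{(k)}_t(z_t)(\,\cdot\mid s).
\]
It takes no extra work to allow a separate Lipschitz constant for each team's mean field, so we do this.

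\begin{theorem}\label{thm}
Let $\bar\psi$ be an MPE of the infinite population game. Suppose there are constants $\mathcal L^{(k,j)}_t\ge0$ such that, for all $k\in\mathcal K$, $2\le t\le T$ and $z,\hat z\in\bar{\mathcal Z}$,
\begin{equation}\label{eq:lip}
\bigl|\bar V^{(k)}_t(z)-\bar V^{(k)}_t(\hat z)\bigr|\le\sum_{j\in\mathcal K}\mathcal L^{(k,j)}_t\,\dw^{(j)}(z^{(j)},\hat z^{(j)}).
\end{equation}
Then, for every team $k$, every subgame $(\tau,h)$ and every strategy $\pi^{(k)}$,
\begin{equation}\label{eq:main}
J^{(k)}_\tau(\bar\pi;h)\le J^{(k)}_\tau(\pi^{(k)},\bar\pi^{(-k)};h)
+2\sum_{t=\tau+1}^T\sum_{j\in\mathcal K}\frac{\kappa^{(j)}\mathcal L^{(k,j)}_t}{\sqrt{N^{(j)}}}.
\end{equation}
In particular, if each $\bar V^{(k)}_t$ is $\mathcal L^{(k)}_t$-Lipschitz with respect to $d_{\mathcal W}$, then $\bar\pi$ is an $\varepsilon$-MPE of the finite population game with
\begin{equation}\label{eq:eps}
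\varepsilon^{(k)}=2\sum_{t=2}^T\sum_{j\in\mathcal K}\frac{\kappa^{(j)}\mathcal L^{(k)}_t}{\sqrt{N^{(j)}}}=\mathcal O\bigl(1/\sqrt N\bigr),
\qquad N=\min_{j\in\mathcal K}N^{(j)}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:thm}.

\begin{remark}\label{rem:source}
The bound \eqref{eq:eps} is that of \citet[Theorem~4]{skm}, without its term for $t=1$. Two points of notation there need interpretation.
\begin{enumerate}
\item The inequality displayed there is written with the infinite population costs, for which it holds with no error term. The assertion it quantifies concerns the finite population game, and that is what \eqref{eq:main} proves.
\item The letter $k$ there denotes both the deviating team and the summation index. In \eqref{eq:eps} the Lipschitz constant belongs to the deviating team, which is what the argument there yields. Example~\ref{ex} shows that the bound is false if the $j$th term instead carries the Lipschitz constant of team $j$'s own value function.
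\end{enumerate}
\end{remark}

\begin{remark}
\citet{skm} require only that $\kappa^{(k)}$ depend on the state space and its metric, as \eqref{eq:kappa} does. Our proof uses $\kappa^{(k)}$ only through the second part of Lemma~\ref{lem}, so the theorem holds with any constant that is valid there. Note also that agents in different states have different next-state laws. The lemma handles this directly, whereas a rate for identically distributed samples would need a further argument.
\end{remark}

The agents of the deviating team need not use a common control law. Call a strategy of team $k$ \emph{centralized} if, at each time $t$, it draws the joint action of the team from an arbitrary distribution depending on $\mathcal F_t$, independently of the other teams' draws.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, inequality \eqref{eq:main} also holds for every centralized strategy $\pi^{(k)}$.
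\end{corollary}

The proof is given in Appendix~\ref{app:cor}.

\begin{example}\label{ex}
Let $K=T=2$, and let both state spaces be $\{0,1\}$ with unit distance, so that $\kappa^{(1)}=\kappa^{(2)}=\frac12$. An agent of team~1 chooses its next state. An agent of team~2 has a single action, and its next state is a fair coin toss. The only nonzero cost is
\[
c^{(1)}_2(s,a,z)=(2s-1)\,\bigl|z^{(2)}(1)-\tfrac12\bigr|.
\]
In the infinite population game, the first step always leads to $z^{(2)}(1)=\frac12$, and the cost at time~2 does not depend on the actions at that time. Hence every Markov profile is an MPE. Take the one in which team~1 always chooses state~1. Then
\[
\bar V^{(1)}_2(z)=\bigl(2z^{(1)}(1)-1\bigr)\,\bigl|z^{(2)}(1)-\tfrac12\bigr|
\]
is $1$-Lipschitz with respect to $d_{\mathcal W}$, and all the other value functions vanish. With $n=N^{(2)}$, the bound \eqref{eq:eps} is $\varepsilon^{(1)}=1/\sqrt{N^{(1)}}+1/\sqrt n$.

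In the finite game, team~1 gains $g_n=\E|2B/n-1|$ by choosing state~0 instead, where $B$ is binomial with parameters $n$ and $\frac12$. This has three consequences.
\begin{itemize}
\item Since $g_n\sim\sqrt{2/(\pi n)}$, the rate $1/\sqrt N$ is attained when $N^{(1)}\ge n$.
\item Since $g_1=1$, letting $N^{(1)}\to\infty$ with $n=1$ shows that the factor~$2$ in \eqref{eq:eps} cannot be lowered for the constants \eqref{eq:kappa}.
\item The gain does not depend on $N^{(1)}$. The alternative reading in Remark~\ref{rem:source} would bound it by $2\kappa^{(1)}/\sqrt{N^{(1)}}$, which fails for large $N^{(1)}$ with any fixed $\kappa^{(1)}$.
\end{itemize}
\end{example}

\section{Conclusion}\label{sec:conc}

We have reproved the mean-field approximation theorem of \citet{skm} using only the one-step equilibrium inequality and a variance bound. The proof applies unchanged to centralized deviations. As in the original theorem, the existence of an infinite population MPE with Lipschitz value functions is a hypothesis, and we have not studied when it holds.

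\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Fix $k$ and a subgame $(\tau,h)$, and let $z$ be the mean field at time $\tau$. Drop the superscript $(k)$ from $\bar V$, $C$ and $J$. Run the finite system under $(\pi^{(k)},\bar\pi^{(-k)})$ and put $Y_{t+1}=\bar q(Z_t,\Gamma_t)$.

Since $\Gamma^{(-k)}_t=\bar\psi^{(-k)}_t(Z_t)$, inequality \eqref{eq:step} applies at $(Z_t,\Gamma_t)$. Together with the first part of Lemma~\ref{lem}, it gives
\[
\E[C_t]\ge\E\bigl[\bar V_t(Z_t)-\bar V_{t+1}(Y_{t+1})\bigr].
\]
Summing over $t=\tau,\dots,T$ and using $\bar V_{T+1}=0$, we get
\begin{equation}\label{eq:sum}
J_\tau(\pi^{(k)},\bar\pi^{(-k)};h)\ge\bar V_\tau(z)+\sum_{t=\tau+1}^T\E\bigl[\bar V_t(Z_t)-\bar V_t(Y_t)\bigr],
\end{equation}
with equality when $\pi^{(k)}=\bar\pi^{(k)}$. By \eqref{eq:lip} and the second part of Lemma~\ref{lem}, for every $\pi^{(k)}$ the sum in \eqref{eq:sum} has absolute value at most
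\[
\eta:=\sum_{t=\tau+1}^T\sum_{j\in\mathcal K}\frac{\kappa^{(j)}\mathcal L^{(k,j)}_t}{\sqrt{N^{(j)}}}.
\]
Applying \eqref{eq:sum} first to $\bar\pi^{(k)}$ and then to $\pi^{(k)}$ yields
\[
J_\tau(\bar\pi;h)\le\bar V_\tau(z)+\eta\le J_\tau(\pi^{(k)},\bar\pi^{(-k)};h)+2\eta .
\]
This is \eqref{eq:main}. Taking $\mathcal L^{(k,j)}_t=\mathcal L^{(k)}_t$ gives \eqref{eq:eps}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

In the run where team $k$ uses a centralized strategy, enlarge $\mathcal F_t$ by the actions of team $k$ at time $t$. Define $\Gamma^{(k)}_t(\,\cdot\mid s)$ as the empirical distribution of the actions of its agents in state $s$, chosen arbitrarily if there are none.

Given the enlarged $\mathcal F_t$, the pair $(Z_t,\Gamma_t)$ is fixed and the next states are independent. The fraction of team $k$ in state $s$ taking action $a$ is exactly $Z^{(k)}_t(s)\,\Gamma^{(k)}_t(a\mid s)$, and the conditional laws of the other teams' actions are unchanged. These are the only facts used to prove Lemma~\ref{lem}, so the lemma holds for this run. Appendix~\ref{app:thm} then applies word for word. \qed

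\end{document}
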